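\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{prf}{\emph{Proof: }}{\hfill QED.}

\begin{document}
\title{Permutation Arrays of Distance $n-1$: Size $n^{1.63}$ for Almost All Lengths and Quadratic Size Next to Odd Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(n,d)$ be the largest number of permutations of $n$ symbols at pairwise Hamming distance at least $d$. One has $P(n,n-1)\le n(n-1)$, with equality exactly when a projective plane of order $n$ exists, while the best published lower bound for all large $n$ is $n^{1.0797}$. We give two ways of changing the length of a sharply transitive group so that the resulting codewords agree in at most one position. First we extend $AGL(1,p)$, and prove that $P(n,n-1)\ge n^{1.63}$ for all $n$ outside a set of density zero. Next we contract $PGL(2,q)$, and prove that $P(n,n-1)$ has order exactly $n^2$ when $n=q+1$ for a prime power $q$, and when $n=q+1-r$ with $r\ge2$ fixed and $q\equiv\pm1\pmod{2r}$. This covers $n=q-1$ for every odd $q$, and infinitely many lengths for which no projective plane exists. Finally we improve some tabulated bounds.
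\end{abstract}

\section{Introduction}
A set of permutations of $n$ symbols in which any two members differ in at least $d$ positions is called an $(n,d)$ permutation array (PA), and $P(n,d)$ denotes the largest size of such a set. These arrays were introduced in the 1970s~\cite{Frankl77,Deza78} and were later applied to communication over power lines~\cite{Chu04}.

The case $d=n-1$ is tied to finite geometry. If $n$ is a prime power, the affine group settles it. For other lengths even the order of magnitude of $P(n,n-1)$ is open. A natural approach, taken by Yang, Chen and Yuan~\cite{Yang08} and by several later authors, is to start from a sharply transitive group of nearby degree and change its length. The known ways of doing so either create extra agreements or keep at most about $n^{3/2}$ codewords. In this paper we avoid both losses.

\subsection{Concepts and Notations}
We regard a codeword of length $n$ as a bijection $\pi$ from a fixed $n$-set of \emph{positions} to a fixed $n$-set of \emph{symbols}. The pairs $(x,\pi(x))$ are its \emph{entries}. Thus an $(n,n-1)$ PA is a set of codewords in which any two have at most one common entry.

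The letter $p$ denotes a prime, $q$ a prime power, and $F_q$ the field of order $q$. We identify $F_p$ with $\{0,1,\ldots,p-1\}$ and $Z_m$ with $\{0,1,\ldots,m-1\}$. A member $\ell(x)=ax+b$ of $AGL(1,p)$ is called a \emph{line} of slope $a\neq0$ and intercept $b$, and the pairs $(x,\ell(x))$ are its \emph{points}.

Logarithms are natural. A statement holds for \emph{almost all} $n$ if the number of exceptions up to $X$ is $o(X)$.

\subsection{Previous Work on the Lower Bounds on $P(n,n-1)$}
Two entries determine at most one codeword, so $P(n,n-1)\le n(n-1)$. The connection with latin squares is as follows.

\begin{prop}~\cite{Colbourn04}.
If $k$ mutually orthogonal latin squares of order $n$ exist, then $P(n,n-1)\ge kn$. Moreover, $P(n,n-1)=n(n-1)$ if and only if a projective plane of order $n$ exists.
\end{prop}

Bierbrauer and Metsch~\cite{Bierbrauer13} showed that a size very close to $n(n-1)$ already forces a plane. By the Bruck--Ryser theorem~\cite{Bruck49}, there is no plane of order $n\equiv6\pmod 8$.

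For all large $n$, Beth's bound on latin squares~\cite{Beth83} gives $P(n,n-1)\ge n^{1+1/14.8}$. Bereg and Dukes improved the exponent.

\begin{prop}~\cite{BeregDukes}.
For all sufficiently large $n$, $P(n,n-1)\ge n^{1.0797}$.
\end{prop}

They also indicated how an exponent close to $5/4$ can be reached when $n=p_1+p_2p_3$ for suitable primes.

Larger exponents come from the \emph{partition and extension} method of Bereg, Morales and Sudborough. It replaces one entry $(x,y)$ of each codeword by the two entries $(x,\infty)$ and $(\infty,y)$.

\begin{prop}~\cite{Bereg17}.\label{prop:PE}
For primes $p$, $P(p+1,p)\ge\frac12p^{3/2}-O(p)$.
\end{prop}

The same method gives $P(q^2+1,q^2)\ge q^3+q^2$ (see~\cite{BeregDukes}). Versions that add several symbols are developed in~\cite{Bereg18PE}, and a recent table for $n\le600$ is in~\cite{Bereg26}. We know of no published bound of order larger than $n^{3/2}$ for an infinite family of lengths that are not prime powers.

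In the opposite direction, Yang, Chen and Yuan~\cite[Section IV]{Yang08} removed a symbol from an array and proved
\[
P(n-1,d-3)\ge P(n,d),\qquad P(n-1,d-2)\ge\frac2nP(n,d).
\]
From $PGL(2,q)$ they deduced, among other bounds, that $P(q-1,q-4)\ge q^2-1$. The first operation is now called \emph{contraction}, and it is analyzed further in~\cite{Bereg18C,Amarra21}. The arrays of quadratic size obtained in this way have distance at most $n-2$.

\subsection{Our New Results}
Our first result adds many symbols to the affine group while keeping more than $p^{3/2}$ codewords, provided that the number of new symbols is somewhat below $p^{1/4}$.

\begin{thm}\label{thm:ext}
For every sufficiently large prime $p$ and every integer $s$ with $1\le s\le p^{1/4}/\log p$,
\[
P(p+s,p+s-1)\ge 10^{-6}\,\frac{p^{5/3}}{(s\log p)^{2/3}}.
\]
\end{thm}

Combined with known results on primes in short intervals, it has the following consequence.

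\begin{thm}\label{thm:almost}
Let $\epsilon>0$. For almost all $n$,
\[
P(n,n-1)\ge n^{49/30-\epsilon}.
\]
In particular, $P(n,n-1)\ge n^{1.63}$ for almost all $n$. Under the Riemann hypothesis, $49/30$ may be replaced by $5/3$. If consecutive primes $p<p'$ satisfy $p'-p=p^{o(1)}$, as Cram\'er's conjecture predicts, then $P(n,n-1)\ge n^{5/3-\epsilon}$ for all large $n$.
\end{thm}

Secondly, we remove several symbols from $PGL(2,q)$ at once, and obtain distance $n-1$ with quadratically many codewords.

\begin{thm}\label{thm:contr}
Let $q$ be a prime power, let $N\in\{q-1,q+1\}$, and let $m\ge3$ be a divisor of $N$.
\begin{enumerate}
\item[(a)] $P(q+1,q)\ge N^2/m^2$.
\item[(b)] Let $r\ge2$. If $m\ge3r$, or if $m$ is even and $m\ge2r$, then
\[
P(q+1-r,q-r)\ge N^2/m^r.
\]
\item[(c)] If $m$ is odd and $m<q$, then $P(q+1-m,q-m)\ge N^2/m^{m-1}$.
\end{enumerate}
\end{thm}

For bounded $m$ these bounds are within a constant factor of $n(n-1)$. In Section IV we deduce that $P(n,n-1)$ has order $n^2$ for $n=q\pm1$ with $q$ odd, and for further families. We also show that $P(n,n-1)\ge n^{2-\epsilon}$ for at least $c(\epsilon)X/\log\log X$ lengths up to $X$, whereas there are only about $X/\log X$ prime powers up to $X$.

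Two limitations should be stated. Our bound for \emph{every} large $n$ is conditional on prime gaps. Also, we reach exponents close to $2$ only on a set of lengths of density zero.

\section{Improved Lower Bound by Extending the Affine Group}
The basic step in this section comes from partition and extension~\cite{Bereg17,Bereg18PE}: the lines of a given slope are made to pass through a small grid, and a point in the grid is split into two entries. The resulting entries must identify the slope. A single new position has only about $p$ entries available, and a grid needs about $\sqrt p$ of them. This limits that method to about $\sqrt p$ slopes.

We get past this limit by choosing lines that leave most symbols unused at $K$ of the old positions, and leave most positions unused at $K$ of the old symbols. The split entries are stored there, and the old entries are shifted by at most one place to make room.

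Throughout the section $p$ is sufficiently large and $1\le s\le p^{1/4}/\log p$. Put
\[
L=\left\lceil3\left(\frac{\sqrt p\log p}{s^2}\right)^{1/3}\right\rceil,\qquad K=sL.
\]
Then
\begin{equation}\label{eq:param}
L\ge3\log p,\qquad LK^2\ge27\sqrt p\log p,\qquad K\le4(s\sqrt p\log p)^{1/3}\le4p^{1/4}.
\end{equation}
Define the following subsets of $F_p$:
\[
R=\{0,1,\ldots,K-1\},\qquad
I_0=\left\{y:\tfrac p{10}\le y<\tfrac{3p}{10}\right\},\qquad
I_1=\left\{y:\tfrac{3p}5\le y<\tfrac{4p}5\right\}.
\]
They are pairwise disjoint, and $I=I_0\cup I_1$ has at most $2p/5+2$ elements. Call a line $\ell$ \emph{alternating} if $\ell(x)\in I_0$ for all even $x\in R$ and $\ell(x)\in I_1$ for all odd $x\in R$.

\begin{lem}\label{lem:lines}
There are a map $g\in AGL(1,p)$, a set $\mathcal A$ of at most $p/(60K^2)$ slopes, and a set $\mathcal L$ of at least $p^2/(121K)^2$ lines with slopes in $\mathcal A$, such that $\ell$ and $\ell^{-1}g$ are both alternating for every $\ell\in\mathcal L$.
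\end{lem}
\begin{prf}
Let
\[
S=\left\{\tfrac{p+1}2+t:0\le t<\left\lfloor\tfrac p{10K}\right\rfloor\right\},\qquad
B=\left\{b:\tfrac p{10}\le b<\tfrac p5\right\}.
\]
Then $0\notin S$, $|S|\ge p/(11K)$ and $|B|\ge p/11$. Take $a=\frac{p+1}2+t\in S$, $b\in B$ and $x\in R$. Modulo $p$, the value $ax+b$ equals the integer $b+(t+\frac12)x$ if $x$ is even, and the integer $b+(t+\frac12)x+\frac p2$ if $x$ is odd. Since $0\le(t+\frac12)x<p/10$, every line with slope in $S$ and intercept in $B$ is alternating.

By the pigeonhole principle, some $\lambda\in F_p^*$ equals $aa'$ for at least $|S|^2/p$ pairs $(a,a')\in S^2$. So we can choose a set $\mathcal A\subseteq S$ with $\lambda/a\in S$ for all $a\in\mathcal A$, and with
\[
|\mathcal A|=\left\lceil\frac p{121K^2}\right\rceil\le\frac p{60K^2}.
\]
In the same way, some $\mu\in F_p$ equals $b+ab'$ for at least
\[
\frac{|\mathcal A||B|^2}p\ge\frac{p^2}{(121K)^2}
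\]
triples $(a,b,b')\in\mathcal A\times B\times B$. These triples give distinct lines $\ell(x)=ax+b$, which form our set $\mathcal L$. With $g(x)=\lambda x+\mu$ we have $\ell^{-1}g(x)=(\lambda/a)x+b'$, and this line is alternating too.
\end{prf}

Fix $g$, $\mathcal A$ and $\mathcal L$ as in Lemma~\ref{lem:lines}, and put $M=\lfloor\sqrt p/2\rfloor$. By the prime number theorem we can choose $2s$ distinct primes $u_0,v_0,\ldots,u_{s-1},v_{s-1}$ in $[M,2M]$. For each of these primes $u$, let
\[
\Delta(u)=\{tu\bmod p:0<|t|<M\}.
\]

\begin{lem}\label{lem:prog}
The $2s$ sets $\Delta(u)$ are pairwise disjoint, and none of them contains $0$.
\end{lem}
\begin{prf}
We have $0<|tu|<2M^2\le p/2$, so $0\notin\Delta(u)$. For the same reason, $tu\equiv t'u'\pmod p$ implies $tu=t'u'$. If $u\ne u'$, then $u$ divides $t'$, which contradicts $0<|t'|<M\le u$.
\end{prf}

For $a\in\mathcal A$ and $0\le i<s$, an \emph{$(a,i)$-grid} is a set
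\[
\{(\xi-kv_i/a,\ \eta+ju_i):0\le j,k<M\}\subseteq F_p^2,
\]
where $(\xi,\eta)\in F_p^2$. Fixing $j$ gives a \emph{horizontal} of the grid, whose \emph{level} is $\eta+ju_i$. Fixing $k$ gives a \emph{vertical}, whose level is $\xi-kv_i/a$. The $M$ horizontals have distinct levels, and so do the $M$ verticals.

The line of slope $a$ through the point with indices $j,k$ has intercept
\begin{equation}\label{eq:intercept}
b=\eta-a\xi+ju_i+kv_i.
\end{equation}
By Lemma~\ref{lem:prog} these $M^2$ intercepts are distinct. Hence a line of slope $a$ contains at most one point of the grid.

\begin{lem}\label{lem:grids}
Let $J=\lceil100\log p\rceil$. One can choose $(a,i)$-grids $\Gamma_{a,i,\nu}$, for $a\in\mathcal A$, $0\le i<s$ and $1\le\nu\le J$, with the following properties.
\begin{enumerate}
\item[(i)] Every $\ell\in\mathcal L$ has $s$ distinct points $(x_i,y_i)$, $0\le i<s$, such that
\[
x_i\notin I\cup R,\qquad y_i\notin I\cup g(R),
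\]
and $(x_i,y_i)\in\Gamma_{a,i,\nu}$ for some $\nu$, where $a$ is the slope of $\ell$.
\item[(ii)] For every $i$ and every $z\in F_p$, fewer than $L$ pairs $(a,\nu)$ are such that $\Gamma_{a,i,\nu}$ has a horizontal of level $z$. The same holds for verticals.
\end{enumerate}
\end{lem}
\begin{prf}
Choose the parameters $(\xi,\eta)$ of all the grids independently and uniformly from $F_p^2$.

Fix $\ell\in\mathcal L$ of slope $a$. We choose its points for $i=0,1,\ldots,s-1$ in turn, always taking the suitable point with least first coordinate. Condition on all grids whose second index is less than $i$, and suppose that the earlier steps have succeeded. Let $E$ be the set of points $(x,y)$ of $\ell$ that have not yet been chosen and satisfy $x\notin I\cup R$ and $y\notin I\cup g(R)$. Then
\[
|E|\ge p-2|I|-2K-s\ge p/6.
\]
A given point lies in $\Gamma_{a,i,\nu}$ with probability $M^2/p^2$, and these events are mutually exclusive for distinct points of $\ell$. So $\Gamma_{a,i,\nu}$ meets $E$ with probability at least $M^2/(6p)\ge1/25$. Step $i$ therefore fails with probability at most $e^{-J/25}\le p^{-4}$. There are at most $p^2$ lines, so (i) fails with probability at most $sp^{-2}$.

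Each count in (ii) is binomial, with $|\mathcal A|J$ trials and success probability $M/p$. By (\ref{eq:param}), its mean $\mu_0$ satisfies
\[
\mu_0\le\frac p{60K^2}\cdot\frac{101\log p}{2\sqrt p}\le\frac{\sqrt p\log p}{K^2}\le\frac L{27}.
\]
The count is at least $L$ with probability at most
\[
\frac{\mu_0^L}{L!}\le\left(\frac e{27}\right)^L\le e^{-2L}\le p^{-6}.
\]
There are $2sp$ counts. Hence (i) and (ii) hold together with positive probability.
\end{prf}

Fix such grids. For each $i$ and $z$, give distinct \emph{labels} from $\{0,1,\ldots,L\}$ to the horizontals of level $z$ in the grids $\Gamma_{a,i,\nu}$, as $a$ and $\nu$ vary. Here horizontals belonging to different pairs $(a,\nu)$ are regarded as different. This is possible by (ii). Label the verticals in the same way.

For each $\ell\in\mathcal L$, fix points $(x_i,y_i)$ and grids containing them as in (i). Let $\rho_i$ and $\sigma_i$ be the labels of the horizontal and the vertical through $(x_i,y_i)$ in its grid.

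We can now define the codewords. The positions are the elements of $F_p\setminus R$ together with new positions $\langle i,t\rangle$. The symbols are the elements of $F_p\setminus g(R)$ together with new symbols $[i,t]$. In both cases $0\le i<s$ and $0\le t\le L$. So there are $p-sL+s(L+1)=p+s$ positions, and as many symbols.

The entries of the codeword $\pi_\ell$ are obtained from the points $(x,y)$ of $\ell$ by four rules.
\begin{enumerate}
\item If $x=iL+j\in R$ with $0\le j<L$, take $(\langle i,t\rangle,y)$, where $t=j$ for $j<\rho_i$ and $t=j+1$ for $j\ge\rho_i$.
\item If $y=g(iL+j)\in g(R)$ with $0\le j<L$, take $(x,[i,t])$, where $t=j$ for $j<\sigma_i$ and $t=j+1$ for $j\ge\sigma_i$.
\item If $(x,y)=(x_i,y_i)$, take the two entries $(\langle i,\rho_i\rangle,y_i)$ and $(x_i,[i,\sigma_i])$.
\item Otherwise take $(x,y)$.
\end{enumerate}
Call the entries given by rule 3 \emph{split}, and the others \emph{plain}.

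\begin{lem}\label{lem:bij}
Each $\pi_\ell$ is a bijection from the positions to the symbols.
\end{lem}
\begin{prf}
If a point $(x,y)$ of $\ell$ has $y\in g(R)$, then $x\in I$, because $\ell^{-1}g$ is alternating. In particular $x\notin R$. Together with Lemma~\ref{lem:grids}(i), this shows that exactly one rule applies to each point, and that every entry consists of a position and a symbol.

A position $x\in F_p\setminus R$ is used once, by the entry coming from the point with first coordinate $x$. For each $i$, rule 1 uses every position $\langle i,t\rangle$ with $t\neq\rho_i$ once, and rule 3 uses $\langle i,\rho_i\rangle$. The argument for symbols is symmetric.
\end{prf}

\begin{lem}\label{lem:read}
Whether an entry of $\pi_\ell$ is plain or split can be read from the entry, without knowing $\ell$. A plain entry determines the point of $\ell$ from which it came. A split entry determines the slope of $\ell$, and a horizontal or vertical of a grid $\Gamma_{a,i,\nu}$ of that slope which meets $\ell$.
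\end{lem}
\begin{prf}
An entry with an old position and an old symbol is plain, and is itself the point.

Consider an entry $(\langle i,t\rangle,y)$. Rule 1 gives $y\in I$, since $\ell$ is alternating, while rule 3 gives $y\notin I$. If $y\in I$, the point $(x,y)$ has $x\in\{iL+t-1,iL+t\}$. The parity of $x$ is known, because we can see which of $I_0,I_1$ contains $y$. So $x$ is determined. If $y\notin I$, then the index $i$, the level $y$ and the label $t$ determine a horizontal together with its pair $(a,\nu)$. By construction $a$ is the slope of $\ell$, and the horizontal meets $\ell$.

An entry $(x,[i,t])$ is treated in the same way, using verticals and the alternating line $\ell^{-1}g$.
\end{prf}

\emph{Proof of Theorem~\ref{thm:ext}:} Let $\ell,\ell'\in\mathcal L$ be distinct, with intercepts $b,b'$.

Suppose that their slopes differ. By Lemma~\ref{lem:read}, $\pi_\ell$ and $\pi_{\ell'}$ have no common split entry, and each common plain entry comes from a common point of the two lines. There is only one such point, and it gives at most one plain entry of $\pi_\ell$.

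Suppose that their slopes are equal. Then the lines have no common point, so the codewords have no common plain entry. If $\pi_{\ell'}$ contains the split entry $(\langle i,\rho_i\rangle,y_i)$ of $\pi_\ell$, then both lines meet the same horizontal. By (\ref{eq:intercept}) this gives $b-b'\in\Delta(v_i)$. Likewise, if $\pi_{\ell'}$ contains $(x_i,[i,\sigma_i])$, then $b-b'\in\Delta(u_i)$. By Lemma~\ref{lem:prog}, at most one of these $2s$ events occurs.

So the $\pi_\ell$ are distinct and form a $(p+s,p+s-1)$ PA. By Lemma~\ref{lem:lines} and (\ref{eq:param}), its size is at least
\[
\frac{p^2}{(121K)^2}\ge\frac1{484^2}\cdot\frac{p^{5/3}}{(s\log p)^{2/3}},
\]
and $484^2<10^6$. \hfill QED.

To pass to almost all lengths we use the following results of Jia and Selberg.

\begin{lem}~\cite{Jia96,Selberg43}.\label{lem:primes}
For every $\theta>1/20$, the interval $[n,n+n^\theta]$ contains a prime for almost all $n$. Under the Riemann hypothesis this holds for every $\theta>0$.
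\end{lem}

\emph{Proof of Theorem~\ref{thm:almost}:} Fix $0<\theta<1/4$. If there is a prime $p$ with
\begin{equation}\label{eq:near}
1\le n-p\le n^\theta,
\end{equation}
then Theorem~\ref{thm:ext} with $s=n-p$ gives
\[
P(n,n-1)\ge n^{5/3-2\theta/3-o(1)}.
\]
Let $1/20<\theta'<\theta$. For $X<n\le2X$, apply Lemma~\ref{lem:primes} with exponent $\theta'$ to the integer $n-\lfloor X^\theta\rfloor$. This shows that (\ref{eq:near}) has a solution for all but $o(X)$ of these $n$. The unconditional bound follows on taking $\theta$ close to $1/20$, since $\frac53-\frac1{30}=\frac{49}{30}>1.63$.

Under the Riemann hypothesis the same argument allows any $\theta>0$. Under the stated hypothesis on prime gaps, (\ref{eq:near}) has a solution for any $\theta>0$ and all large $n$. \hfill QED.

\emph{Remark:} Li~\cite{Li24} has lowered $1/20$ to $1/21.5$ in Lemma~\ref{lem:primes}. This raises $49/30$ to $211/129$.

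\section{Improved Lower Bound by Contracting the Projective Group}
The permutations of $PGL(2,q)$ that contain a given entry agree in at most one other position, and the common entry can be deleted. This yields length $q$. To reach other lengths, we assemble each codeword from pieces of several permutations, which pass through different fixed entries. The pieces are indexed by cyclotomic classes, and an identity shows that only one class can contain an agreement.

Using different maps on different cyclotomic classes is an old idea, familiar from Andr\'e planes~\cite{Andre54} and from cyclotomic orthomorphisms~\cite{Evans92}. Here it is applied to a positive proportion of the codewords only, which allows the length to change.

Let $N\in\{q-1,q+1\}$. We use a model of the projective line in which a cyclic group $T$ of order $N$ acts by multiplication.
\begin{itemize}
\item If $N=q-1$, let $\Omega=F_q\cup\{\infty\}$ and $T=F_q^*$.
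\item If $N=q+1$, let $\Omega=T=\{x\in F_{q^2}:x^{q+1}=1\}$. This set is the image of $F_q\cup\{\infty\}$ under $x\mapsto(x-\zeta)/(x-\zeta^q)$, for any $\zeta\in F_{q^2}\setminus F_q$.
\end{itemize}
In both cases $|\Omega|=q+1$ and $\Omega\setminus T\subseteq\{0,\infty\}$.

Let $G$ be the group of fractional linear maps over $F_{q^2}$ that preserve $\Omega$. It is conjugate to $PGL(2,q)$, so $|G|=(q+1)q(q-1)$. It contains the maps $x\mapsto wx$ with $w\in T$, and we identify these with the elements of $T$.

\begin{lem}\label{lem:identity}
Let $\tau(x)=(\alpha x+\beta)/(\gamma x+\delta)$ belong to $G$, and let $x,y,w\in T$ with $w\ne1$. If $\tau(x)=y$ and $\tau(wx)=wy$, then
\[
\gamma wxy+\beta=0.
\]
\end{lem}
\begin{prf}
The hypotheses say that
\[
\gamma xy+\delta y-\alpha x-\beta=0,\qquad
\gamma w^2xy+w(\delta y-\alpha x)-\beta=0.
\]
Subtracting $w$ times the first equation from the second gives $(w-1)(\gamma wxy+\beta)=0$.
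\end{prf}

\begin{lem}\label{lem:general}
Let $m$ divide $N$, let $\phi$ be a permutation of $Z_m$, and put $\kappa(c)=\phi(c)-c$. Let $k$ be the number of distinct values of $\kappa$, and let $r$ be the number of $c\in Z_m$ with $\kappa(c)=c$. If $k\ge3$ and $r<q$, then
\[
P(q+1-r,q-r)\ge N^2/m^{k-1}.
\]
\end{lem}
\begin{prf}
Fix a homomorphism from $T$ onto $Z_m$. Let $C_c$ be the preimage of $c$, so that $|C_c|=h=N/m$ and $C_cC_{c'}=C_{c+c'}$.

We first select the codewords. Choose distinct elements $e_j\in\Omega$, one for each value $j$ of $\kappa$. Call $z\in G$ \emph{admissible} if $z(e_j)\in C_j$ for all these $j$. If the $e_j$ are chosen uniformly at random, the expected number of admissible maps is
\[
\frac{|G|\,h^k}{(q+1)q\cdots(q+2-k)}\ge\frac{h^k}{N^{k-3}}.
\]
Fix a choice that attains this bound. If $z$ and $wz$ are both admissible and $w\in T$, then $w\in C_0$. So a coset $Tz$ contains at most $h$ admissible maps. Hence there is a set $\mathcal Z$ of admissible maps, lying in distinct cosets $Tz$, with
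\[
|\mathcal Z|\ge\frac{h^{k-1}}{N^{k-3}}=\frac{N^2}{m^{k-1}}.
\]

Take $\Omega$ as the set of symbols. As positions take the elements of $\Omega\setminus T$, and the pairs $(c,w)$ with $c\in Z_m$ and $w\in C_{c-\kappa(c)}$. For $z\in\mathcal Z$, define
\[
\pi_z(x)=z^{-1}(x)\quad(x\in\Omega\setminus T),\qquad
\pi_z(c,w)=z^{-1}\bigl(w\cdot z(e_{\kappa(c)})\bigr).
\]
For fixed $c$, the product $w\cdot z(e_{\kappa(c)})$ runs once through $C_c$. So $\pi_z$ is a bijection onto $\Omega$.

The pair $(c,1)$ is a position exactly when $\kappa(c)=c$. In that case $\pi_z(c,1)=e_c$ for every $z$. Delete these $r$ positions and the corresponding $r$ symbols. This leaves codewords of length $q+1-r\ge2$, in which every position $(c,w)$ has $w\ne1$.

Let $z,z'\in\mathcal Z$ be distinct, and write
\[
\tau=z'z^{-1},\qquad\tau(x)=\frac{\alpha x+\beta}{\gamma x+\delta}.
\]
If $\beta=\gamma=0$, then $\tau$ is a multiplication that maps $z(e_j)\in T$ to $z'(e_j)\in T$. This would give $z'\in Tz$. So $\beta$ and $\gamma$ are not both zero.

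An agreement of $\pi_z$ and $\pi_{z'}$ at position $0$ means that $\tau(0)=0$, so $\beta=0$. An agreement at $\infty$ means that $\gamma=0$.

Suppose that they agree at $(c,w)$. Put $x=z(e_{\kappa(c)})$ and $y=z'(e_{\kappa(c)})$. Then $\tau(x)=y$, and the agreement says that $\tau(wx)=wy$. By Lemma~\ref{lem:identity}, both $\beta$ and $\gamma$ are nonzero, and
\[
-\beta/\gamma=wxy\in C_{c-\kappa(c)}\,C_{\kappa(c)}\,C_{\kappa(c)}=C_{\phi(c)}.
\]
Since $\phi$ is a permutation, $-\beta/\gamma$ determines $c$. It then determines $x$, $y$ and $w$.

The three cases $\beta=0$, $\gamma=0$ and $\beta\gamma\neq0$ are mutually exclusive, and each allows at most one agreement. Thus the $\pi_z$ are distinct and form a $(q+1-r,q-r)$ PA.
\end{prf}

\emph{Proof of Theorem~\ref{thm:contr}:} We apply Lemma~\ref{lem:general} with three choices of $\phi$.

For (a), let $\phi$ exchange $0$ and $1$ and fix everything else. Then $\kappa(0)=1$, $\kappa(1)=-1$, and $\kappa(c)=0$ otherwise. Since $m\ge3$, we have $k=3$, and no $c$ satisfies $\kappa(c)=c$.

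For (b), put $t=2\lceil r/2\rceil-1$. This number is odd and at most $r$. Define
\[
\phi(c)=\left\{\begin{array}{ll}
2c,&0\le c\le r-1,\\
c-t,&c\mbox{ even and }r\le c\le2r-2,\\
c,&\mbox{otherwise.}
\end{array}\right.
\]
The first case gives the even numbers in $[0,2r-2]$. The second gives the odd numbers in $[1,r-1]$. The third gives all the remaining elements of $Z_m$. So $\phi$ is a permutation.

The values of $\kappa$ are $0,1,\ldots,r-1$ and $m-t\ge r$, so $k=r+1$. The equation $\kappa(c)=c$ holds throughout the first case and never in the third. In the second case it would require $m$ to divide the odd number $c+t$, which lies in $[1,3r-2]$. Our hypothesis on $m$ excludes this. So the equation has exactly $r$ solutions. Finally, $2r\le m\le q+1$ and $r\ge2$ give $r<q$.

For (c), take $\phi(c)=2c$, which is a permutation because $m$ is odd. Then $k=r=m$. \hfill QED.

\section{Lower Bounds for Certain Cases}
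Small values of $m$ in Theorem~\ref{thm:contr} give the following bounds.

\begin{cor}\label{cor:small}
Let $q\ge4$ be a prime power. If $q$ is not a power of $3$, then
\[
P(q+1,q)\ge\frac{(q-1)^2}9,\qquad P(q-2,q-3)\ge\frac{(q-1)^2}9.
\]
If $q$ is odd, then
\[
P(q+1,q)\ge\frac{(q-1)^2}{16},\qquad P(q-1,q-2)\ge\frac{(q-1)^2}{16}.
\]
If $r\ge2$ and $q\equiv\pm1\pmod{2r}$, then
\[
P(q+1-r,q-r)\ge\frac{(q-1)^2}{(2r)^r}.
\]
\end{cor}
\begin{prf}
In the first case $3$ divides $q-1$ or $q+1$, and we use parts (a) and (c) with $m=3$. In the second case $4$ divides $q-1$ or $q+1$, and we use parts (a) and (b) with $m=4$ and $r=2$. In the last case we use part (b) with $m=2r$.
\end{prf}

In each of these families, with $r$ fixed, $P(n,n-1)$ has order exactly $n^2$. For example, take a prime $q\equiv5\pmod8$ and $n=q+1$. Then no projective plane of order $n$ exists, but $P(n,n-1)\ge(n-2)^2/9$. At length $q-1$ with $q$ odd, Corollary~\ref{cor:small} keeps the quadratic order of the bound $P(q-1,q-4)\ge q^2-1$ of~\cite{Yang08}, and raises the distance to $q-2$.

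Allowing $m$ and $r$ to grow gives nearly quadratic arrays at many more lengths.

\begin{cor}
For every $0<\epsilon<1$ there is $c(\epsilon)>0$ such that, for all large $X$, at least $c(\epsilon)X/\log\log X$ integers $n\le X$ satisfy $P(n,n-1)\ge n^{2-\epsilon}$.
\end{cor}
\begin{prf}
We use two standard facts about primes~\cite[Chapters 3 and 11]{MV07}. The first is the Siegel--Walfisz theorem: uniformly for $d\le(\log X)^4$, a proportion $(1+o(1))/\varphi(d)$ of the primes in $(X/2,X]$ are congruent to $1$ modulo $d$. The second is the sieve bound: the number of primes $q\le X$ for which $q+j$ is also prime is $O\bigl(\frac j{\varphi(j)}X/\log^2X\bigr)$, uniformly for $j\ge1$.

Put $Y=\lfloor\epsilon\log X/(3\log\log X)\rfloor$. Let $\mathcal Q$ be the set of primes $q\in(X/2,X]$ for which $q-1$ has a prime factor $m\in[3Y,Y^2]$. By Mertens' theorem, the sum of $1/(m-1)$ over the primes in this range tends to $\log2$. The first fact and two terms of inclusion--exclusion give
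\[
|\mathcal Q|\ge\left(\log2-\tfrac12(\log2)^2-o(1)\right)\frac X{2\log X}\ge\frac X{5\log X}.
\]
Since $\sum_{j\le Y}j/\varphi(j)=O(Y)$, the second fact shows that only $O(YX/\log^2X)=o(X/\log X)$ members $q$ of $\mathcal Q$ have a prime in $(q,q+Y]$. Discard these members.

For the remaining $q$ and for $2\le r\le Y$, the integers $n=q+1-r$ are distinct. There are at least $c(\epsilon)X/\log\log X$ of them. For each one, Theorem~\ref{thm:contr}(b) applies, and $m^r\le Y^{2Y}\le X^{2\epsilon/3}$. Hence
\[
P(n,n-1)\ge(q-1)^2X^{-2\epsilon/3}\ge n^{2-\epsilon}
\]
when $X$ is large.
\end{prf}

The constant in Theorem~\ref{thm:ext} makes that result of asymptotic interest only. Theorem~\ref{thm:contr}, on the other hand, improves on Proposition~\ref{prop:PE} and on computer searches at moderate lengths. Table~\ref{table:compare} compares part (a), with $N=q+1$ and $m=3$, against three bounds recently obtained by partition and extension.

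\begin{table}[h]
\centering
\caption{Comparison of lower bounds on $P(n,n-1)$}\label{table:compare}
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & $q$ & Bound in~\cite{Bereg26} & Theorem~\ref{thm:contr}(a)\\
\hline
$294$ & $293$ & $5238$ & $9604$\\
$558$ & $557$ & $13525$ & $34596$\\
$600$ & $599$ & $15096$ & $40000$\\
\hline
\end{tabular}
\end{table}

\end{document}
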